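# How Many Labels Reveal a Mixture of Linear Classifiers — A Separation-Free Analysis via Hermite Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mixture of linear classifiers, known in econometrics as the random coefficient binary choice model, each label comes from a halfspace drawn from an unknown distribution. Existing rates for recovering this distribution either assume separated components or have exponents that deteriorate with the dimension. We determine the minimax rate up to logarithmic factors. If there are $k$ components in $\mathbb R^d$, no two nearly opposite, then least squares over *all* probability measures on the sphere has Wasserstein error $\widetilde O(k\sqrt{d/n})$, and this is optimal for $4\le k\le 2^d$. The estimator has no tuning parameter, and components may be arbitrarily close or arbitrarily light. We also prove a near root-$n$ rate for nonparametric maximum likelihood, optimal rates for continuous mixtures, and a quasi-polynomial time guarantee without separation. The proofs develop the high-order Hermite certificates that Zhou and Ge introduced to study feature learning.

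## 1 Introduction

A mixture of linear classifiers is a basic model of a population whose members disagree. An individual with hidden preference vector $w\sim\mu_*$ sees covariates $x$ and reports the sign of $w^\top x$. Each individual is observed once, and the goal is to recover $\mu_*$. Ichimura and Thompson (1998) proved that the nonparametric maximum likelihood estimator is consistent, and Gu and Koenker (2022) developed methods to compute it. For $d\ge3$ we know of no published rate at which it recovers $\mu_*$.

Two other lines of work give quantitative guarantees. When $\mu_*$ has a density of smoothness $r$, deconvolution estimates it at rate $n^{-r/(2r+2d-1)}$ (Gautier and Kitamura, 2013). When $\mu_*$ has $k$ atoms that are $\Delta$-separated up to sign, tensor methods recover them, with a cost exponential in $k$ or in $\Delta^{-2}\log k$ (Chen et al., 2022). Removing separation is very expensive for smooth mixture families, where the minimax rate becomes $n^{-1/(4k-2)}$ (Heinrich and Kahn, 2018). This leaves the following question:

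> *How many labels are needed to recover a mixture of linear classifiers whose components may be arbitrarily close?*

We show that the answer is a low-degree polynomial in all parameters.

**Theorem 1 (Informal).** *For mixtures of $4\le k\le 2^d$ linear classifiers with no two nearly opposite, $\widetilde\Theta(k^2d/\varepsilon^2)$ Gaussian samples are necessary and sufficient to reach Wasserstein error $\varepsilon$. Nonparametric least squares attains this bound without knowing $k$.*

Our starting point is an idea of Zhou and Ge (2024). The Hermite coefficients of a nonsmooth activation decay only polynomially. Its high-order part therefore gives a sharply localized kernel at polynomial cost, in any dimension. They build a dual certificate from this kernel and deduce that a nearly optimal student network of any width concentrates on the teacher's neurons. In our problem $\mu_*$ is the teacher, and the nonparametric estimator is a student of unlimited width.

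Their certificate solves an interpolation system and has norm $\widetilde O(k\Delta^{-3/2})$, which diverges as neurons merge. We replace the interpolation by a spectral projection and use all Hermite scales together. For the sign activation, this gives a cost of $\widetilde O(\sqrt k)$ however close the components are.

### 1.1 Related works

**Random coefficient binary choice.** Gautier and Le Pennec (2018) give adaptive estimators and lower bounds for smooth densities. Fox et al. (2011) propose least squares over mixing weights on a grid, and we study the gridless version. For $d=2$ the model is closely related to isotonic regression, where least squares adapts to $k$ constant pieces (Chatterjee et al., 2015). Multivariate isotonic regression loses this parametric adaptation in dimension three and above (Han et al., 2019). In our model it holds in every dimension.

**Learning mixtures of linear classifiers.** Sun et al. (2014) recover the span of the components. Chen et al. (2022) recover the components themselves, and their method also uses moments of order $\Delta^{-2}\log k$. Diakonikolas et al. (2023) prove a statistical query lower bound of the form $d^{\mathrm{poly}(1/\Delta)\log k}$. For comparison, the minimax Wasserstein rate for unseparated Gaussian location mixtures is $(d/n)^{1/4}+n^{-1/(4k-2)}$ (Doss et al., 2023).

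**Kernel distances and transport.** Our population loss is an energy distance on the sphere. General bounds on Wasserstein distance by energy distance have Hölder exponents of order $1/d$ (Modeste and Dombry, 2024). For smooth kernels, the exponent must deteriorate with the number of atoms (Vayer and Gribonval, 2023). Lemma 5(i) has exponent one up to a logarithm, and only one of its two measures needs to be discrete.

**Dual certificates.** The construction of Zhou and Ge (2024) builds on Poon et al. (2023). Certificates for ReLU networks on finite data appear in Akiyama and Suzuki (2021) and Del Grande et al. (2026). We also borrow the comparison of trace and Hilbert–Schmidt distances for low-rank quantum states (Coles et al., 2019), and the semigroup description of transport distances (Leeb and Coifman, 2016).

## 2 Preliminary

**Notation.** Throughout, $d\ge2$, $n\ge3$, and $\mathbb S$ is the unit sphere of $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(N(0,I_d))$. The letters $c,C$ denote absolute constants. Let $\sigma(t)=1$ for $t\ge0$ and $\sigma(t)=-1$ otherwise.

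For a measure $\mu$ on $\mathbb S$, let $\check\mu$ be its image under $w\mapsto-w$, and set
$$f_\mu(x)=\int\sigma(w^\top x)\,d\mu(w),\qquad D(\mu,\nu)=\|f_\mu-f_\nu\|.$$
For probability measures and $\alpha\in\{1/2,1\}$, let $W_\alpha(\mu,\nu)$ be the minimum of $\mathbb E|w-v|^\alpha$ over couplings. By Kantorovich duality, this equals the maximum of $\int\varphi\,d(\mu-\nu)$ over functions with $|\varphi(w)-\varphi(v)|\le|w-v|^\alpha$.

**Mixture setup.** We observe $n$ independent copies of $(x,y)$, where $y=\sigma(w^\top x)$ and $w\sim\mu_*$ is independent of $x$. Thus $\mathbb E[y\mid x]=f_{\mu_*}(x)$.

**Assumption 1.** With an independent uniform sign, $\pm x/|x|$ has a density between $1/\kappa$ and $\kappa$ with respect to the uniform probability measure on $\mathbb S$.

**Assumption 2.** The measure $\mu_*$ is *$\gamma$-admissible* for some $\gamma\in(0,1]$, meaning that $|w+v|\ge\gamma$ for all $w,v$ in its support.

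Assumption 1 holds with $\kappa=1$ for standard Gaussian covariates, and also for an intercept together with standard multivariate Cauchy covariates. We use $O_*$ to hide constants that depend only on $\kappa$.

Some condition like Assumption 2 is necessary, because $\frac12(\delta_w+\delta_{-w})$ produces a fair coin for every $w$. The assumption holds, for example, if one coordinate of $w$ is always at least $\gamma/2$. It places no lower bound on $|w-v|$.

**Estimators and algorithm.** Let $p_\nu(y\mid x)=(1+yf_\nu(x))/2$. We consider any measurable choices
$$\hat\mu_{\rm LS}\in\arg\min_\nu\sum_{i=1}^n(y_i-f_\nu(x_i))^2,\qquad \hat\mu_{\rm ML}\in\arg\max_\nu\prod_{i=1}^n p_\nu(y_i\mid x_i),$$
where $\nu$ ranges over all probability measures on $\mathbb S$. Both optima exist, since the vectors $(f_\nu(x_i))_{i\le n}$ form a polytope.

This polytope can have exponentially many vertices, so we also analyze an explicit procedure. Below, $h_I$ is the orthonormal Hermite polynomial with multi-index $I$, and $\hat\sigma_\ell$ is the $\ell$-th Hermite coefficient of $\sigma$.

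> **Algorithm 1: Hermite reweighting**
>
> **Input:** $k$, $\gamma$, and $\varepsilon\in(0,1/2]$. Set $\beta^2=8\log(k/\varepsilon)/\min(\varepsilon,\gamma)^2$, $L=\lceil10\beta^2\rceil$ and $n=d^{2L}$.
>
> **Stage 1:** From $n$ samples compute $\hat c_I=\frac1n\sum_iy_ih_I(x_i)$ for $|I|\le L$.
>
> **Stage 2:** Form $\hat\Phi=\sum_{\ell\le L,\ \ell\text{ odd}}\frac{2\beta^\ell}{\hat\sigma_\ell\sqrt{\ell!}}\sum_{|I|=\ell}\hat c_Ih_I$.
>
> **Stage 3:** Draw fresh $g_1,\dots,g_n\sim N(0,I_d)$. Place mass $\hat\Phi(g_i)_+/n$ at the direction of $\nabla\hat\Phi(g_i)$.
>
> **Output:** this measure, normalized. Undefined directions or normalizations are resolved arbitrarily.

## 3 Main results

Our main result concerns finite mixtures.

**Theorem 2 (Main result).** *Suppose Assumptions 1 and 2 hold and $\mu_*$ has at most $k$ atoms.*

*(i) Least squares satisfies*
$$\mathbb E\,W_1(\hat\mu_{\rm LS},\mu_*)=O_*\!\left(\frac k\gamma\sqrt{\frac{d\log^3n}{n}}\right).$$

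*(ii) If $a_{\min}$ is the smallest weight of $\mu_*$, then $\hat\mu_{\rm ML}$ satisfies the same bound multiplied by $a_{\min}^{-1/2}$.*

*(iii) Let $x\sim N(0,I_d)$ and $4\le k\le2^d$. For every estimator $\hat\mu$, some $\frac12$-admissible $\mu_*$ with at most $k$ atoms has $\mathbb E\,W_1(\hat\mu,\mu_*)\ge c\min\{1,k\sqrt{d/n}\}$.*

For constant $\gamma\le1/2$, parts (i) and (iii) match in $k$, $d$ and $n$ simultaneously, up to $\log^{3/2}n$. We do not claim that the dependence on $\gamma$, or the extra factor in (ii), is sharp.

The same estimator also adapts to the dimension of a continuous mixture. For $K\ge1$, call a measure *$(s,K)$-coverable* if, for every $\delta\in(0,1]$, its support is covered by at most $(K/\delta)^s$ balls of radius $\delta$.

**Theorem 3 (Continuous mixtures).** *Suppose Assumptions 1 and 2 hold, $n\ge d$, and $\mu_*$ is $(s,K)$-coverable with $s\ge2$. Then*
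$$\mathbb E\,W_1(\hat\mu_{\rm LS},\mu_*)\le C_{\kappa,\gamma,s,K}\,(d/n)^{1/(2s+1)}\log^3n.$$
*For Gaussian covariates, integer $2\le s\le d-1$, $\gamma=1/2$ and $K\ge C$, the minimax risk over this class is at least $c\,(d/n)^{1/(2s+1)}$.*

For fixed $d\ge3$, taking $s=d-1$ covers every admissible distribution and gives the rate $n^{-1/(2d-1)}$.

Finally, separation is not needed for quasi-polynomial time at fixed accuracy.

**Theorem 4 (Algorithm).** *Let $x\sim N(0,I_d)$, and let $\mu_*$ be $\gamma$-admissible with at most $k$ atoms. Algorithm 1 uses $d^{O(\log(k/\varepsilon)/\min(\varepsilon,\gamma)^2)}$ samples and arithmetic operations. Its output satisfies $\mathbb E\,W_1(\hat\mu,\mu_*)\le C\varepsilon$.*

## 4 Proof overview

The upper bounds in Theorems 2 and 3 follow from three steps, which we combine in Appendix B. The lower bounds are proved in Appendix F and Theorem 4 in Appendix G.

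### 4.1 Step 1: loss controls transport

The first step is deterministic and holds for a competitor $\nu$ with any support.

**Lemma 5 (Inverse inequality).** *Let $\mu,\nu$ be probability measures on $\mathbb S$, with $\mu$ being $\gamma$-admissible. Let $D=D(\mu,\nu)$ and $\varepsilon\in(0,1/2]$.*

*(i) If $\mu$ has at most $k$ atoms and $\Lambda=\log(3k/\varepsilon)$, then*
$$W_1(\mu,\nu)\le C\sqrt{k/\gamma}\,\Lambda^{1/4}(D+\varepsilon),\qquad W_{1/2}(\mu,\nu)\le C\sqrt{k/\gamma}\,\Lambda^{3/4}(D+\varepsilon).$$

*(ii) If $\mu$ is $(s,K)$-coverable with $s\ge2$, then*
$$W_1(\mu,\nu)\le C_{\gamma,s,K}\,\big(\varepsilon+\varepsilon^{(1-s)/2}D\big)\log^{3/2}(1/\varepsilon).$$

The factor $\sqrt k$ cannot be improved. If $\mu$ and $\nu$ are uniform on two disjoint sets of $k$ coordinate vectors, then $W_1=\sqrt2$ and $D=\sqrt{2/k}$.

### 4.2 Step 2: transport controls noise

Two halfspaces at distance $\theta$ disagree on about $n\theta$ samples. The sampling noise is therefore Hölder continuous of order $1/2$, up to a small additive term.

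**Lemma 6 (Noise).** *Suppose Assumption 1 holds and $d\le n$. Let $b(x,y)\in[0,\bar b]$ almost surely, with $\bar b\ge1$ and $\mathbb E[b^2\mid x]\le2\bar b$. For independent uniform signs $\xi_i$, set*
$$G(w)=\frac1n\sum_{i=1}^n\xi_i\,b(x_i,y_i)\,\sigma(w^\top x_i),\qquad u=\frac{\bar b\,d\log n}{n}.$$
*There is a random variable $R\ge1$ with $\mathbb ER^2=O_*(1)$ such that $|G(w)-G(v)|\le R\big(\sqrt{u|w-v|}+u\big)$ for all $w,v\in\mathbb S$.*

### 4.3 Step 3: a parametric bound on the loss

Together, the two lemmas bound $\int G\,d(\nu-\mu)$ by about $\sqrt{kd/n}\cdot D(\nu,\mu)$, uniformly in $\nu$. This is the behavior of a linear model with $kd$ parameters, and it gives the corresponding risk.

**Lemma 7 (Loss bound).** *Suppose Assumption 1 holds. Let $\mu$ be any $\gamma$-admissible probability measure with at most $k$ atoms, and put $\zeta=kd\log^{5/2}n/(\gamma n)$. Then*
$$\mathbb E\,D(\hat\mu_{\rm LS},\mu_*)^2=O_*\big(D(\mu,\mu_*)^2+\zeta\big).$$
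*If $\mu_*=\mu$, then also $\mathbb E\,D(\hat\mu_{\rm ML},\mu_*)^2=O_*(\zeta/a_{\min})$.*

## 5 Structure of low-loss mixtures: certificates without separation

This section presents the three ingredients of Lemma 5. The labels depend only on the odd part of a measure, so we define
$$\rho=(\mu-\nu)-(\check\mu-\check\nu),\qquad \|\rho\|_\tau^2=\iint e^{-|w-v|^2/(4\tau^2)}\,d\rho(w)\,d\rho(v).$$
Let $T(\tau)\in[0,1]$ be the total variation distance between $\mu*N(0,\tau^2I_d)$ and $\nu*N(0,\tau^2I_d)$. Further smoothing cannot increase this distance, so $T$ is nonincreasing.

### 5.1 The Hermite tail sees every scale

The norm $\|\rho\|_\tau$ is dominated by moments of order about $\tau^{-2}$. The sign function retains enough Hermite mass at these orders for the loss to control all scales together.

**Lemma 8.** $\int_0^\infty\|\rho\|_\tau^2\,d\tau\le C\,D(\mu,\nu)^2$.

### 5.2 One scale: a spectral dual certificate

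The next lemma passes from this Hilbert norm to total variation. It uses a rank bound, which is unaffected when atoms merge.

**Lemma 9.** *Let $\mu,\nu$ be finitely supported probability measures on $\mathbb S$, with $\mu$ being $\gamma$-admissible and having at most $N$ atoms. Suppose every atom of $\mu$ lies within distance $\delta\ge0$ of one of the points $z_1,\dots,z_k\in\mathbb R^d$. Then*
$$T(\tau)\le\sqrt k\,\|\rho\|_\tau+\frac{\delta^2}{4\tau^2}+Ne^{-\gamma^2/(8\tau^2)}.$$

*Proof.* Let $\psi_w\in L^2(\mathbb R^d,dz)$ be the square root of the density of $N(w,\tau^2I_d)$. Then $\langle\psi_w,\psi_v\rangle=e^{-|w-v|^2/(8\tau^2)}$. For a finitely supported signed measure $\pi$, define
$$q_\pi=\int\psi_w^2\,d\pi(w),\qquad A_\pi=\int\psi_w\otimes\psi_w\,d\pi(w).$$
The operator $A_\pi$ has finite rank, and $\|A_\rho\|_{\rm HS}=\|\rho\|_\tau$.

For nonnegative numbers, $(a-b)_+\le(a-b-b')_++\min(a,b')$. Hence
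$$T(\tau)=\int(q_\mu-q_\nu)_+\le\int(q_\mu-q_\nu-q_{\check\mu})_++\int\min(q_\mu,q_{\check\mu}).\tag{1}$$
Write $\mu=\sum_ia_i\delta_{w_i}$. The last term of (1) is at most
$$\int\sqrt{q_\mu q_{\check\mu}}\le\sum_{i,j}\sqrt{a_ia_j}\,\langle\psi_{w_i},\psi_{-w_j}\rangle\le Ne^{-\gamma^2/(8\tau^2)}.$$

Let $B=A_\mu-A_\nu-A_{\check\mu}$ and $E=\{q_\mu>q_\nu+q_{\check\mu}\}$. The first term on the right of (1) equals $\operatorname{tr}(\mathbf 1_EB)$. Multiplication by $\mathbf 1_E$ is an orthogonal projection, so this is at most $\operatorname{tr}B_+$, the sum of the positive eigenvalues of $B$.

Let $\lambda_i$ denote the $i$-th largest positive eigenvalue, or zero if there is none. We have $B\preceq B+A_{\check\nu}=A_\rho$ and $B\preceq A_\mu$. Monotonicity of eigenvalues gives
$$\operatorname{tr}B_+\le\sum_{i\le k}\lambda_i(A_\rho)+\sum_{i>k}\lambda_i(A_\mu).$$
The first sum is at most $\sqrt k\,\|\rho\|_\tau$. Let $\Pi$ project onto the span of $\psi_{z_1},\dots,\psi_{z_k}$. By Ky Fan's principle, the second sum is at most
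$$\operatorname{tr}((I-\Pi)A_\mu)\le1-e^{-\delta^2/(4\tau^2)}\le\delta^2/(4\tau^2).\qquad\blacksquare$$

To see the certificate in this proof, suppose $\mu$ has $k$ atoms. Let $\Pi_+$ project onto the positive eigenspace of $B$, which has dimension at most $k$. The function
$$\eta(w)=\langle\psi_w,\Pi_+\psi_w\rangle-\langle\psi_{-w},\Pi_+\psi_{-w}\rangle$$
satisfies $\operatorname{tr}B_+\le\int\eta\,d(\mu-\nu)\le\sqrt k\,\|\rho\|_\tau$. The bound $|\eta|\le1$, which interpolating certificates obtain from separation, is automatic here.

### 5.3 All scales: a dimension-free test function

Gaussian smoothing moves a point by about $\tau\sqrt d$, so the usual multiscale bound on transport distance depends on $d$. We avoid this by extending the Kantorovich potential in a seminorm for which the displacement is only $O(\tau\sqrt{\log N})$.

**Lemma 10.** *Let $\mu,\nu$ be supported on a common set of at most $N$ points of $\mathbb S$, where $N\ge3$. For $0<\tau_1\le(\log N)^{-1/2}$ and $\alpha\in\{1/2,1\}$,*
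$$W_\alpha(\mu,\nu)\le C\,\tau_1^{-\alpha}\int_0^{\tau_1}\tau^{\alpha-1}\,T(\tau)\,d\tau.$$

## 6 Conclusion

We determined, up to logarithms, the minimax rate for recovering a mixture of linear classifiers without separation, and showed that untuned least squares attains it. The discontinuity of the labels keeps high-order moments visible, which is why the exponent does not deteriorate with $k$ or $d$. It remains open whether the factor $a_{\min}^{-1/2}$ for maximum likelihood can be removed. Another open case is an intercept combined with light-tailed covariates, which Assumption 1 does not cover.

## Appendix A. Hermite expansion of the sign function

For $g\sim N(0,I_d)$ and $w,v\in\mathbb S$, we use the classical identities
$$\mathbb E[h_\ell(w^\top g)h_{\ell'}(v^\top g)]=\mathbf 1_{\ell=\ell'}(w^\top v)^\ell,\qquad \mathbb E[\sigma(w^\top g)\sigma(v^\top g)]=\tfrac2\pi\arcsin(w^\top v).$$
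Expanding the arcsine shows that $\hat\sigma_\ell=0$ for even $\ell$, and
$$\hat\sigma_{2j+1}^2=\frac2\pi\binom{2j}{j}\frac{4^{-j}}{2j+1}=\Theta\big((2j+1)^{-3/2}\big).$$

*Proof of Lemma 8.* Let $m_\ell=\iint(w^\top v)^\ell\,d\rho\,d\rho$. This is the squared Frobenius norm of $\int w^{\otimes\ell}d\rho$, so it is nonnegative, and it vanishes for even $\ell$. Since $f_\rho=2(f_\mu-f_\nu)$ almost everywhere,
$$4D(\mu,\nu)^2=\sum_\ell\hat\sigma_\ell^2m_\ell\ge c\sum_{\ell\ge1}\ell^{-3/2}m_\ell.$$
Put $\lambda=1/(2\tau^2)$. On the sphere, $e^{-|w-v|^2/(4\tau^2)}=e^{-\lambda}e^{\lambda w^\top v}$, so $\|\rho\|_\tau^2=\sum_{\ell\ge1}e^{-\lambda}\lambda^\ell m_\ell/\ell!$. Using $|d\tau|=(2\lambda)^{-3/2}d\lambda$,
$$\int_0^\infty\|\rho\|_\tau^2\,d\tau=2^{-3/2}\sum_{\ell\ge1}\frac{\Gamma(\ell-1/2)}{\ell!}\,m_\ell\le C\sum_{\ell\ge1}\ell^{-3/2}m_\ell.\qquad\blacksquare$$

## Appendix B. Useful facts and proofs of the upper bounds

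We use three elementary facts.

**(F1)** The function $(f_\mu-f_\nu)^2$ is scale invariant and even almost everywhere. Under Assumption 1,
$$\kappa^{-1}D(\mu,\nu)^2\le\mathbb E_x(f_\mu-f_\nu)^2\le\kappa D(\mu,\nu)^2.$$

**(F2)** $D(\delta_w,\delta_v)^2=\frac4\pi\angle(w,v)\le2|w-v|$. So if $w$ is random in a set of diameter $t$, the $L^2$-valued random variable $f_{\delta_w}$ has variance at most $t$.

**(F3)** If $\nu'$ is the empirical measure of $M$ independent draws from $\nu$, then $\mathbb ED(\nu',\nu)\le M^{-1/2}$. By duality, $W_\alpha(\mu,\nu)\le\mathbb EW_\alpha(\mu,\nu')$.

*Proof of Theorem 2(i) and (ii).* Since $W_1\le2$, we may assume $k\le n$. Lemma 5(i) with $\varepsilon=1/n$ gives
$$\mathbb EW_1(\hat\mu,\mu_*)\le C\sqrt{k/\gamma}\,(\log n)^{1/4}\big(\mathbb ED(\hat\mu,\mu_*)+1/n\big).$$
Now apply Jensen's inequality and Lemma 7 with $\mu=\mu_*$. ∎

*Proof of the upper bound in Theorem 3.* Let $\varepsilon=(d/n)^{1/(2s+1)}$. We may assume $\varepsilon\le1/2$. We approximate $\mu_*$ by stratified sampling, as in Makovoz (1996).

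Put $k=\lceil(K/\varepsilon)^s\rceil$, and partition the support into at most $k$ cells of diameter at most $2\varepsilon$. From each cell of mass $a_i>0$, draw $\lceil ka_i\rceil$ independent points from the conditional law and divide the mass equally among them. The resulting measure $\mu$ is $\gamma$-admissible and has at most $2k$ atoms. By (F2),
$$\mathbb ED(\mu,\mu_*)^2\le\sum_i\frac{2\varepsilon a_i^2}{\lceil ka_i\rceil}\le\frac{2\varepsilon}k\le2\varepsilon^{s+1}.$$

Fix a realization satisfying this bound. Since $kd/n\le2K^s\varepsilon^{s+1}$, Lemma 7 gives
$$\mathbb ED(\hat\mu_{\rm LS},\mu_*)\le C_{\kappa,\gamma,s,K}\,\varepsilon^{(s+1)/2}\log^{5/4}n.$$
Lemma 5(ii), applied to $\mu_*$ and $\hat\mu_{\rm LS}$, completes the proof. ∎

## Appendix C. Step 1: the inverse inequality

*Proof of Lemma 10.* Let $Z$ be the common supporting set, which we may assume has at least two points. Define a seminorm on $\mathbb R^d$ by
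$$|z|_Z=\max_{w\ne v\in Z}\frac{z^\top(w-v)}{|w-v|}.$$
Then $|w-v|_Z=|w-v|$ for $w,v\in Z$. For a standard Gaussian vector $g$, the maximum involves at most $N^2$ standard normal variables, so $\mathbb E|g|_Z\le2\sqrt{\log N}$.

Let $\varphi:Z\to[0,2]$ be an optimal Kantorovich potential, and set
$$F(z)=\min\Big\{2,\ \min_{w\in Z}\big(\varphi(w)+|z-w|_Z^\alpha\big)\Big\}.$$
Then $F=\varphi$ on $Z$, $0\le F\le2$, and $|F(z)-F(z')|\le|z-z'|_Z^\alpha$. Writing $H_\tau F(z)=\mathbb EF(z+\tau g)$, we obtain
$$\|F-H_\tau F\|_\infty\le(2\tau\sqrt{\log N})^\alpha\le2(\tau/\tau_1)^\alpha.$$

Let $t_j=2^{-j/2}\tau_1$. Since $H_{t_{j-1}}=H_{t_j}H_{t_j}$, we have the uniformly convergent expansion
$$F=H_{t_0}F+\sum_{j\ge1}H_{t_j}(F-H_{t_j}F).$$
Every bounded function $U$ satisfies $|\int H_\tau U\,d(\mu-\nu)|\le2\|U\|_\infty T(\tau)$. Therefore
$$W_\alpha(\mu,\nu)=\int F\,d(\mu-\nu)\le4\sum_{j\ge0}(t_j/\tau_1)^\alpha\,T(t_j).$$
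Because $T$ is nonincreasing, $t_j^\alpha T(t_j)\le C\int_{t_{j+1}}^{t_j}\tau^{\alpha-1}T(\tau)\,d\tau$. Summing over $j$ proves the lemma. ∎

*Proof of Lemma 5.*

**Part (i).** By (F3), it suffices to treat $\nu$ with at most $M=\lceil\varepsilon^{-2}\rceil$ atoms. Set
$$N=k+M,\qquad \tau_1=\gamma\big/\sqrt{8\log(N/\varepsilon)}.$$
Then $c\gamma\Lambda^{-1/2}\le\tau_1\le(\log N)^{-1/2}$. For $\tau\le\tau_1$, Lemma 9 with $\delta=0$ gives $T(\tau)\le\sqrt k\,\|\rho\|_\tau+\varepsilon$.

By Lemma 10, Cauchy–Schwarz and Lemma 8,
$$W_1\le\frac C{\tau_1}\int_0^{\tau_1}T(\tau)\,d\tau\le C\big(\sqrt{k/\tau_1}\,D+\varepsilon\big).$$
For $\alpha=1/2$, use $T\le1$ on $(0,\varepsilon^2\tau_1)$ and the same argument on the rest of the interval:
$$W_{1/2}\le C\varepsilon+C\sqrt{k/\tau_1}\int_{\varepsilon^2\tau_1}^{\tau_1}\tau^{-1/2}\|\rho\|_\tau\,d\tau\le C\varepsilon+C\sqrt{k\log(1/\varepsilon)/\tau_1}\,D.$$
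Substituting the lower bound on $\tau_1$ gives both claims.

**Part (ii).** Replace both measures by empirical measures of $M=\lceil\varepsilon^{-(s+1)}\rceil$ draws. This preserves admissibility and coverability, and it increases $\varepsilon^{(1-s)/2}D$ by at most $2\varepsilon$ in expectation. By (F3), we may therefore assume that there are at most $N=2M$ atoms in total. Define $\tau_1$ from $N$ as in part (i).

For $\varepsilon<\tau\le\tau_1$, Lemma 9 with $\delta=\sqrt{\varepsilon\tau}$ gives
$$T(\tau)\le K^{s/2}(\varepsilon\tau)^{-s/4}\|\rho\|_\tau+\frac{\varepsilon}{4\tau}+\varepsilon.$$
Since $s\ge2$, we have $\int_\varepsilon^1(\varepsilon\tau)^{-s/2}d\tau\le\varepsilon^{1-s}\log(1/\varepsilon)$. Using $T\le1$ below $\varepsilon$, followed by Cauchy–Schwarz and Lemma 8,
$$\int_0^{\tau_1}T(\tau)\,d\tau\le C_{s,K}\big(\varepsilon+\varepsilon^{(1-s)/2}D\big)\log(1/\varepsilon).$$
Finally, apply Lemma 10 and the bound $\tau_1^{-1}\le C_{\gamma,s}\sqrt{\log(1/\varepsilon)}$. ∎

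## Appendix D. Step 2: the noise process

*Proof of Lemma 6.* Let $\mathcal N$ be an $n^{-2}$-net of $\mathbb S$ of size at most $(3n^2)^d\le n^{3d}$. Fix $t\ge1$.

For $w,v\in\mathcal N$, the difference $G(w)-G(v)$ is an average of independent centered variables bounded by $2\bar b$. By (F1) and (F2), each has variance at most $4\kappa\bar b|w-v|$. Bernstein's inequality gives, with probability at least $1-2e^{-t}$,
$$|G(w)-G(v)|=O_*\Big(\sqrt{\bar b\,t\,|w-v|/n}+\bar b\,t/n\Big).$$

For $w\in\mathcal N$, define
$$S_w=\frac1n\sum_ib(x_i,y_i)\,\mathbf 1\{|w^\top x_i|\le n^{-2}|x_i|\}.$$
The event in braces has probability at most $C\kappa\sqrt d/n^2$. Bernstein's inequality then gives $S_w\le2\mathbb ES_w+C\bar bt/n=O_*(\bar bt/n)$ with probability at least $1-e^{-t}$. Moreover, $|G(w')-G(w)|\le2S_w$ whenever $|w'-w|\le n^{-2}$.

Take $t=8rd\log n$ with $r\ge1$. All these bounds hold together except with probability at most $3n^{6d}e^{-t}\le e^{-r}$. On that event, approximating arbitrary $w,v$ by net points gives
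$$|G(w)-G(v)|\le O_*(r)\big(\sqrt{u|w-v|}+u\big).$$
The smallest valid $R\ge1$ thus has an exponential tail, and $\mathbb ER^2=O_*(1)$. ∎

## Appendix E. Step 3: the loss bound

We use the contraction principle in the following form (Meir and Zhang, 2003). If $|U_i(\nu)-U_i(\nu')|\le|V_i(\nu)-V_i(\nu')|$ for all $i,\nu,\nu'$, then for any bounded function $Q$,
$$\mathbb E_\xi\sup_\nu\Big[\sum_i\xi_iU_i(\nu)-Q(\nu)\Big]\le\mathbb E_\xi\sup_\nu\Big[\sum_i\xi_iV_i(\nu)-Q(\nu)\Big].$$

*Proof of Lemma 7.* Since $D\le2$, we may assume $k,d\le n$. Write $P$ and $P_n$ for population and sample averages.

**Least squares.** Set $\mathcal L_\nu=(y-f_\nu)^2-(y-f_\mu)^2$ and $b=\bar b=1$. Then $P_n\mathcal L_{\hat\mu}\le0$, and
$$P\mathcal L_\nu=P(f_\nu-f_{\mu_*})^2-P(f_\mu-f_{\mu_*})^2\ge\tfrac12P(f_\nu-f_\mu)^2-2P(f_\mu-f_{\mu_*})^2.$$

**Maximum likelihood.** Here $\mu=\mu_*$. Set
$$\mathcal L_\nu=-\log\frac{p_\nu+p_\mu}{2p_\mu},\qquad b=1/p_\mu,\qquad\bar b=1/a_{\min}.$$
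Every nonzero value of $p_\mu(y\mid x)$ is at least $a_{\min}$, so $b$ satisfies the hypotheses of Lemma 6. Concavity of the logarithm gives $P_n\mathcal L_{\hat\mu}\le-\frac12P_n\log(p_{\hat\mu}/p_\mu)\le0$. Pinsker's inequality, applied conditionally on $x$, gives $P\mathcal L_\nu\ge\frac18P(f_\nu-f_\mu)^2$.

**Common argument.** Put $\theta=1/(16\kappa)$. In both cases, (F1) yields
$$\theta D(\hat\mu,\mu)^2\le2\kappa D(\mu,\mu_*)^2+\sup_\nu\big[(P-P_n)\mathcal L_\nu-\theta D(\nu,\mu)^2\big].\tag{2}$$
Also, $\mathcal L_\nu(x,y)$ is a $4b(x,y)$-Lipschitz function of $f_\nu(x)\in[-1,1]$. By symmetrization and contraction, the expected supremum in (2) is at most
$$\mathbb E\sup_\nu\Big[8\int G\,d(\nu-\mu)-\theta D(\nu,\mu)^2\Big].\tag{3}$$

Integrate Lemma 6 against an optimal coupling, then apply Lemma 5(i) with $\varepsilon=1/n$. With $A=\sqrt{k/\gamma}\,\log^{3/4}n$, this gives
$$\int G\,d(\nu-\mu)\le R\big(\sqrt u\,W_{1/2}(\nu,\mu)+u\big)\le CRA\big(\sqrt u\,D(\nu,\mu)+u\big).$$
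Maximizing the resulting quadratic in $D$ bounds (3) by $O_*(A^2u\,\mathbb ER^2)=O_*(\bar b\,\zeta)$. Substitute this into (2) and use the triangle inequality for $D$. ∎

## Appendix F. Lower bounds

Both lower bounds come from one family of mixtures. We use the following packing fact. For $0<\delta<r\le1$, a cap of Euclidean radius $r$ in an $m$-dimensional unit sphere contains at least $(r/(2\delta))^m$ points that are $\delta$-separated. To see this, pack the tangent ball of radius $r/2$ and lift it to the sphere.

**Construction.** Let $v_1,v_2,v_3$ be unit vectors with sum zero in the plane of the first two coordinates. Let $\mu_0$ be uniform on them. Then $|f_{\mu_0}|=1/3$ almost everywhere.

Fix $\tau\le1/240$, $q\le1/2$, and $3\tau$-separated points $z_1,\dots,z_J\in\mathbb S$ within distance $1/10$ of $v_1$. In the cap of radius $\tau$ around $z_j$, choose a $2^{-9}\tau$-separated set $\mathcal C_j$ of size $M=2^{8(d-1)}$. For $\omega\in\prod_j\mathcal C_j$, define
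$$\mu_\omega=(1-q)\mu_0+\frac qJ\sum_{j=1}^J\delta_{\omega_j}.$$
Each $\mu_\omega$ is $\frac12$-admissible, and $|f_{\mu_\omega}|\le2/3$ almost everywhere.

**Lemma F.1.** *If $24nq^2\tau\le J^2d$, then every estimator has $\max_\omega\mathbb EW_1(\hat\mu,\mu_\omega)\ge2^{-12}q\tau$.*

*Proof.* The union of the sets $\mathcal C_j$ is $2^{-9}\tau$-separated. Testing with the distance to $\{\omega'_1,\dots,\omega'_J\}$ gives
$$W_1(\mu_\omega,\mu_{\omega'})\ge2^{-9}q\tau\,\mathrm{Ham}(\omega,\omega')/J,$$
where $\mathrm{Ham}$ is the Hamming distance.

Draw $\omega$ uniformly and let $\bar\mu=\mathbb E\mu_\omega$. Use $\bar\mu$ as the reference model and bound relative entropy by $\chi^2$-divergence. Independence of the $\omega_j$ and (F2) give
$$I(\omega;\text{data})\le n\,\mathbb E\frac{(f_{\mu_\omega}-f_{\bar\mu})^2}{1-f_{\bar\mu}^2}\le\frac{4nq^2\tau}J\le\frac{Jd}6.$$

Let $\pi$ be the fraction of parameters in a Hamming ball of radius $J/2$. Then $\pi\le2^JM^{-J/2}=2^{-J(4d-5)}$. The distance form of Fano's inequality (Duchi and Wainwright, 2013) gives, for any estimator $\hat\omega$,
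$$\Pr[\mathrm{Ham}(\hat\omega,\omega)\le J/2]\le\frac{I(\omega;\text{data})+\log2}{\log(1/\pi)}\le\frac16+\frac13.$$
Choose $\hat\omega$ so that $\mu_{\hat\omega}$ is closest to $\hat\mu$. With probability at least $1/2$,
$$W_1(\hat\mu,\mu_\omega)\ge\tfrac12W_1(\mu_{\hat\omega},\mu_\omega)\ge2^{-11}q\tau.\qquad\blacksquare$$

*Proof of Theorem 2(iii).* Take $J=k-3\ge k/4$, $\tau=1/240$ and $q=\min\{1/2,J\sqrt{d/n}\}$. The centers exist because $(60\tau)^{-(d-1)}=4^{d-1}\ge k$. Apply Lemma F.1. ∎

*Proof of the lower bound in Theorem 3.* Let $\varepsilon=(d/n)^{1/(2s+1)}$. Take $J=\lceil\varepsilon^{-s}\rceil$, $\tau=\varepsilon/240$ and $q=1/2$. Since $J\le(60\tau)^{-s}$, the centers can be placed in the unit sphere of the first $s+1$ coordinates.

The support of $\mu_\omega$ lies within $\tau$ of that sphere. For $\delta\ge2\tau$, it is therefore covered by $(C/\delta)^s$ balls of radius $\delta$. For $\delta<2\tau$, it is covered by $J+3\le\delta^{-s}$ balls. Hence $\mu_\omega$ is $(s,C)$-coverable. Finally, $J^2d\ge n\varepsilon$, so Lemma F.1 applies. ∎

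## Appendix G. Analysis of Algorithm 1

Reweighting the Hermite expansion replaces each sign function by a difference of exponentials. At the points carrying most of the positive mass, the sum is dominated by one group of nearby components, and its gradient points toward them. Random reweighting plays a similar role in the rounding scheme of Barak et al. (2015).

*Proof of Theorem 4.* The running time is $d^{O(L)}$. Write $\mu_*=\sum_ja_j\delta_{w_j}$. For $g\sim N(0,I_d)$, define
$$e_j(g)=a_je^{\beta w_j^\top g-\beta^2/2},\qquad \Psi=\sum_je_j,\qquad\Phi(g)=\Psi(g)-\Psi(-g).$$

**Estimation error.** Let $F_\ell(g)=\sum_ja_jh_\ell(w_j^\top g)$, so $\|F_\ell\|\le1$. The degree-$\ell$ Hermite component of $f_{\mu_*}$ is $\hat\sigma_\ell F_\ell$. By the Hermite generating function, $\Phi=2\sum_{\ell\text{ odd}}\beta^\ell F_\ell/\sqrt{\ell!}$.

Each $\hat c_I$ is unbiased with variance at most $1/n$. There are at most $d^\ell$ indices of degree $\ell$, and taking the gradient multiplies the squared norm of that component by $\ell$. Therefore
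$$\mathbb E\big[\|\hat\Phi-\Phi\|^2+\|\nabla\hat\Phi-\nabla\Phi\|^2\big]\le\frac{CL^{5/2}e^{\beta^2}d^L}{n}+4\sum_{\ell>L}(1+\ell)\Big(\frac e{10}\Big)^\ell\le Ce^{-L/2}\le C\varepsilon^2.\tag{4}$$

**Localization.** Let $r=\min(\varepsilon,\gamma)$, so that $ke^{-\beta^2r^2/8}=\varepsilon$. Let $\bar w(g)$ be an atom $w_j$ maximizing $e_j(g)$, and set
$$Q(g)=\sum_je_j(g)\,|w_j-\bar w(g)|,\qquad V(g)=\min\{\Psi(g),\Psi(-g)\}.$$
We have $\mathbb E\sqrt{e_ie_j}=\sqrt{a_ia_j}\,e^{-\beta^2|w_i-w_j|^2/8}$ and
$$Q\le r\Psi+2\sum_{i,j:\ |w_i-w_j|>r}\sqrt{e_ie_j}.$$
Thus $\mathbb EQ\le3\varepsilon$. The same computation with $-w_j$ in place of $w_j$ gives $\mathbb EV\le\varepsilon$.

**Direction of the gradient.** On $\{\Phi>0\}$,
$$|\nabla\Phi/\beta-\Phi\bar w|=\Big|\sum_je_j(g)(w_j-\bar w)+\sum_je_j(-g)(w_j+\bar w)\Big|\le Q+2V.$$
Let $\hat w(g)$ be the direction of $\nabla\hat\Phi(g)$. If a vector $z$ has direction $\hat w$ and $t\ge0$, the triangle inequality gives $t|\hat w-\bar w|\le2|z-t\bar w|$. Since $\beta\ge1$,
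$$\Phi_+|\hat w-\bar w|\le2|\nabla\hat\Phi-\nabla\Phi|+2Q+4V.$$
Also $\Psi-\Phi_+=V$. Hence every 1-Lipschitz function $\varphi:\mathbb S\to[-1,1]$ satisfies
$$\Big|\hat\Phi_+\varphi(\hat w)-\sum_je_j\varphi(w_j)\Big|\le|\hat\Phi-\Phi|+2|\nabla\hat\Phi-\nabla\Phi|+3Q+5V.\tag{5}$$
The right side does not depend on $\varphi$. By (4) and the localization bounds, its expectation is at most $C\varepsilon$.

**Sampling and normalization.** Let $\tilde\mu$ be the measure from Stage 3 before normalization. Let $X$ be the supremum of $|\int\varphi\,d(\tilde\mu-\mu_*)|$ over the functions $\varphi$ above. Since $\mathbb Ee_j=a_j$ and $\mathbb Ee_j^2=a_j^2e^{\beta^2}$, averaging (5) over $g_1,\dots,g_n$ gives
$$\mathbb EX\le C\varepsilon+\sum_j\mathbb E\Big|\frac1n\sum_ie_j(g_i)-a_j\Big|\le C\varepsilon+\frac{e^{\beta^2/2}}{\sqrt n}\le C\varepsilon.$$
Taking $\varphi=1$ shows that $|\tilde\mu(\mathbb S)-1|\le X$. Every 1-Lipschitz function on $\mathbb S$ can be shifted to take values in $[-1,1]$. The normalized output therefore satisfies $W_1(\hat\mu,\mu_*)\le2X$. ∎
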